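# Minimax Regret of Stochastic Multi-Armed Bandits with a Common Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies stochastic multi-armed bandits in which every reward is the mean of the chosen action plus noise from one unknown law with a bounded $p$-th moment, $1<p\le2$. Lee, Yang, Lim and Oh (2020) state this model and obtain regret of order $T^{1/p}$. We determine how far that rate can be improved. Suppose that shifting the noise density by $u$ moves it by order $|u|^\beta$ in squared Hellinger distance. We prove that, up to logarithmic factors, the minimax regret with $K$ actions is

$$K+K^{1/\beta}T^{1-1/\beta}+\sqrt K\,T^{\gamma},\qquad \gamma=\frac{(2p+1)\beta-p}{2(p+1)\beta+2p}.$$

The first two terms are the minimax regret when the density is known, and they do not involve $p$. The third is the cost of learning the density. It grows with the weight of the tails, because heavy tails can hide the features that reveal a shift. The upper bound is attained by a perturbation method that knows nothing about the noise. For $0<\gamma<1/2$ and long horizons, we remove the logarithms and show that the minimax regret is $\Theta(\sqrt K\,T^\gamma)$.

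## 1 Introduction

In a multi-armed bandit (MAB), an agent repeatedly selects one of $K$ actions and sees a noisy reward for that action alone. Its regret after $T$ rounds is the expected reward lost relative to the best action. When the noise has only a $p$-th moment, the standard benchmark for the regret is $K^{1-1/p}T^{1/p}$ [2]. Lee et al. [1] reach it within a factor $\ln K$ by adaptively perturbed exploration (APE²), which does not need a bound on the moment.

There is, however, a mismatch between this benchmark and the model of [1]. That model adds identically distributed noise to all actions, and so do its experiments and both of its counterexamples. The lower bound of [2] uses reward laws that are not translates of one another. It shows that APE² has the right exponent when the noise may depend on the action, but it does not apply to common noise.

With common noise, comparing two actions amounts to estimating a shift. Any feature of the density can serve this purpose, and sharp features serve it best. One might therefore expect the tails to become irrelevant. We show that this is true when the density is known and false when it must be learned.

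Our contribution has four parts. First, we show that a policy with the guarantee of APE² has worst-case regret of order $T^{1/p}$ under *every* common noise law that the guarantee covers. Second, we build a confidence set for a shift that is valid under any noise, and we derive a general regret bound from it. Third, and most importantly, we construct heavy-tailed densities on which every policy has regret $\Omega(\sqrt K\,T^\gamma)$. Finally, we match this lower bound, within logarithms for all $K\le T$ and within constants for long horizons.

## 2 Preliminaries

**Stochastic Multi-Armed Bandits with Common Noise.** There are $K\ge2$ actions with unknown means $r_a\in[0,1]$, and the horizon $T\ge K$ is known. Action $a$ yields $r_a+\epsilon_{t,a}$ in round $t$, where all $\epsilon_{t,a}$ are independent with one zero-mean law $F$. The regret is $\mathcal R_T=\mathbb E\sum_{t\le T}(\max_a r_a-r_{a_t})$.

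A subscript $u$ or $v$ on a law or density denotes translation, so $f_u=f(\cdot-u)$. We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Assumption 1.** Let $p\in(1,2]$, $\beta\in(0,2]$ and $B\ge2$. The noise satisfies $\mathbb E|\epsilon|^p\le B$ and has a density $f$ with

$$B^{-1}\min(|u|,1)^\beta\le H^2(f,f_u)\le B\min(|u|,1)^\beta\quad\text{for all }u.$$

Let $\mathcal F$ be the class of these densities. The exponent $\beta$ is the classical regularity index of a location family [8]. It equals $2$ under finite Fisher information and $1$ for Pareto noise. For Gamma and Weibull noise with shape below $2$, it equals the shape.

Let $\mathcal M(K,T)$ be the minimax regret over all means and all $f\in\mathcal F$. Set

$$\tau=1+\beta+\frac\beta p,\qquad \gamma=\frac12-\frac{2-\beta}{2\tau},\qquad \mathcal M_0=K+K^{1/\beta}T^{1-1/\beta}.$$

This is the $\gamma$ of the abstract. It is positive exactly when $\beta>p/(2p+1)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p,\beta,B$.

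**Related Work.** Bubeck et al. [2] proposed robust UCB for action-dependent noise. Wei and Srivastava [3] and Lee and Lim [4] attained the rate $K^{1-1/p}T^{1/p}$. Genalti and Metelli [6] determined the trade-offs caused by unknown moment parameters, following Hadiji and Stoltz [5]. Structure such as symmetry of the noise is known to restore a $\sqrt T$ rate [7]. These works do not address rates below $\sqrt T$.

In location estimation, a known density gives the rate $n^{-1/\beta}$ [8]. Under finite Fisher information, an unknown density costs nothing asymptotically in the two-sample and symmetric one-sample problems [9, 10]. Gupta et al. [11] gave finite-sample guarantees in terms of smoothed Fisher information. We take the idea of smoothing the data and estimating the smoothed score from [10, 11].

The closest lower bound is due to Compton and Valiant [12]. They hide steps of a symmetric unimodal density at random positions and show that the known-density rate cannot be attained adaptively. Their result is a separation rather than a minimax rate, and moments play no part in it. Koike [13] found the rate $n^{-3/4}$ for the lag between two noisily observed Brownian paths. This agrees formally with our two-sample accuracy $n^{\gamma-1}$ at $\beta=1$, $p=\infty$. We are not aware of an earlier rate in which the regularity index and the moment order interact as they do in $\gamma$.

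## 3 Sub-Optimality of Moment-Based Exploration

We first show that a policy which guards against action-dependent noise cannot benefit from common noise, however favorable its law.

**Theorem 1.** *Suppose that a policy has regret at most $M\le T/16$ whenever the actions have zero-mean, possibly different, noises with $p$-th moments at most $(\sigma+3)^p$. Then for every common noise law with $\mathbb E|\epsilon|^p\le\sigma^p$ there are means for which*

$$\mathcal R_T\ge\frac{K-1}{2}\Big(\frac{T}{8M}\Big)^{1/(p-1)}.$$

The proof, in Appendix A, adapts the rare-reward argument of [5, 6]. The analysis of APE² uses only the moment bound of each action, so Theorem 1 applies with $M=O(K^{1-1/p}T^{1/p}\ln K)$. For large $T$, the worst-case regret of APE² is therefore $\Omega(K^{1-1/p}T^{1/p}(\ln K)^{-1/(p-1)})$ under each fixed noise law. An improvement must use the fact that the noise is shared.

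## 4 Perturbed Elimination with a Distribution-Free Shift Test

We construct a confidence set for $d=r_a-r_b$, where $b$ is a reference action. Let $L=\lceil9\ln T\rceil$ and $n=Lk$ for an integer $k\ge1$. The data are independent and consist of:

- $L$ training batches, each with $m$ rewards of $b$;
- further rewards $Y_1,\dots,Y_n$ of $b$;
- rewards $X_1,\dots,X_n$ of $a$.

Let $\kappa$ be the standard logistic density and $\kappa_w(x)=\kappa(x/w)/w$. Let $\mathcal W$ be the set of powers of two in $[1/T,T]$, and let $\mathcal V=T^{-3}\mathbb Z\cap[-2,2]$. For each batch $Z_1,\dots,Z_m$, each $w\in\mathcal W$ and each $v\in\mathcal V$, define

$$\hat g(x)=\frac1m\sum_{j=1}^m\kappa_w(x-Z_j),\qquad \hat\phi=\frac{\hat g_v-\hat g}{\hat g_v+\hat g},$$

$$W_i(u)=\hat\phi(X_i-u+wG_i)-\hat\phi(Y_i+wG_i'),$$

where $G_i,G_i'$ are independent standard logistic perturbations. We *reject* $u$ if, for some batch, $w$ and $v$,

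$$\sum_iW_i(u)>\Big(2L\sum_iW_i(u)^2\Big)^{1/2}.\tag{1}$$

The confidence set $S$ consists of the points of $[-1,1]$ that are not rejected.

To describe its width, let $g=F*\kappa_w$ be the density of the perturbed noise, and put

$$\theta=\min(1,|v|/w),\qquad U_w(m)=\int\min\Big(g(x),\frac1{mw}\Big)dx.$$

The quantity $U_w(m)$ measures the mass that $m$ samples leave unresolved at scale $w$. Define $\rho(k,m)$ as the infimum of those $h\ge1/T$ such that every $v$ with $h\le|v|\le2$ admits a $w\in\mathcal W$ with

$$H^2(g,g_v)\ge C_1\max\big(1/k,\ \theta^2U_w(m)\big).\tag{2}$$

Here $C_1$ is a large absolute constant. Note that $\rho\le2$.

**Theorem 2.** *For any noise law, if $Lk\le T$, then with probability at least $1-T^{-2}$,*

$$d\in S\subset[d-2\rho(k,m),\ d+2\rho(k,m)].$$

The proof is in Appendix B. Coverage holds because the $W_i(d)$ are symmetric, as in Efron's treatment of the $t$-statistic [15]. Condition (2) ensures that $\hat\phi$ is accurate enough to expose a wrong shift.

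We combine this set with action elimination [16].

**Algorithm 1: Perturbed Shift Elimination (PSE).** All actions start active. For $k=2,4,8,\dots$, until round $T$:

1. Choose any active action $b$. Collect fresh training batches with $m=Kk$ and a fresh sample $Y$.
2. For each active $a$, including $b$, collect a fresh sample $X$ and compute its confidence set $S_a$.
3. If no $S_a$ is empty, eliminate every $a$ for which $\sup S_a<\inf S_{a'}$ for some active $a'$.

### 4.1 Regret Analysis Scheme for General Noise

The regret of PSE depends on the noise only through $\rho$.

**Theorem 3.** *For any noise law, PSE satisfies*

$$\mathcal R_T\le1+6KL+24KL\sum_k k\,\rho(k,Kk),$$

*where $k$ ranges over the powers of two in $[2,T/(KL)]$.*

Our main result is the following lower bound, which applies to all policies.

**Theorem 4.** *Let $T\ge K\ge2$.*

*(a) For every $f\in\mathcal F$ and every policy, even one that knows $f$, there are means with $\mathcal R_T\ge c\,\mathcal M_0$.*

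*(b) There is a constant $B_0(p,\beta)$ such that, for $B\ge B_0$,*

$$\mathcal M(K,T)\ge c\,\big(\mathcal M_0+\sqrt K\,T^\gamma\big).$$

Both theorems are proved in Appendix C. The idea behind (b) is as follows. To satisfy Assumption 1, it suffices to place mass $v^\beta$ on oscillations of width $v$, for each dyadic $v$. The moment bound allows this mass to be spread over a length of about $v^{-\beta/p}$, which holds $v^{-1-\beta/p}$ oscillations. We give them independent random signs.

A total of $T$ samples then puts about $Tv^\tau$ points on each oscillation, so the signs are learned only down to the scale $w=T^{-1/\tau}$. We show that all finer scales together contribute no more information about a shift than the scale $w$ does, namely $w^{\beta-2}$ per sample. The resulting regret is $\sqrt{KT/w^{\beta-2}}=\sqrt K\,T^\gamma$.

### 4.2 Regret Bounds of Various Noises

Evaluating $\rho$ gives matching upper bounds.

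**Corollary 1.**

*(a) For any noise law, PSE has regret at most $C\max(1,\mathbb E|\epsilon|)\sqrt{KT\ln T}$, with $C$ absolute.*

*(b) For $f\in\mathcal F$, PSE has regret at most $C(\mathcal M_0+\sqrt K\,T^\gamma)\ln^2T$.*

*(c) If $f\in\mathcal F$ is known, regret $C\mathcal M_0\ln^2T$ is attainable.*

PSE uses only $K$ and $T$, so (b) holds simultaneously for all $p,\beta,B$. A policy that knows these parameters can also avoid the logarithms.

**Theorem 5.** *Let $p/(2p+1)<\beta<2$ and $B\ge B_0$. For every $K$ and all $T\ge T_0(K,p,\beta,B)$,*

$$c\sqrt K\,T^\gamma\le\mathcal M(K,T)\le C\sqrt K\,T^\gamma.$$

The proofs are in Appendix D, and Table 1 summarizes the results.

| Regularity | Known density | Unknown density | APE² |
|---|---|---|---|
| $0<\beta\le\frac p{2p+1}$ | $0$ | $0$ | $1/p$ |
| $\frac p{2p+1}<\beta<1$ | $0$ | $\gamma$ | $1/p$ |
| $\beta=1$ | $0$ | $\frac{p+1}{4p+2}$ | $1/p$ |
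| $1<\beta<2$ | $1-1/\beta$ | $\gamma$ | $1/p$ |
| $\beta=2$ | $1/2$ | $1/2$ | $1/p$ |

**Table 1.** Exponent of $T$ in the worst-case regret over $\mathcal F$, for fixed $K$. The two middle columns are minimax exponents.

Not knowing the density costs a power of $T$ exactly when $p/(2p+1)<\beta<2$. In that range, $\gamma$ increases strictly as $p$ decreases.

The Pareto noise in the bandit experiments of [1] has $\beta=1$. For $p=1.5$ and $p=1.1$, the worst-case exponents of APE² are about $0.67$ and $0.91$. Those of PSE are at most $0.32$ and $0.33$. An individual density may be easier than the worst member of its class.

## 5 Conclusion

We have determined the minimax regret of heavy-tailed bandits with a common noise law of given regularity. The exponent $1/p$ is never optimal in this model. The moment order nevertheless remains in the answer, because it limits how widely the informative features of the noise can be scattered.

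The results are theoretical, and PSE has not been optimized for computation. Outside the regime of Theorem 5, a gap of at most $\ln^2T$ remains.

## Appendix

We use the following standard facts.

- $H$ is a metric that dominates total variation.
- $H^2$ is jointly convex, and it is subadditive over independent products.
- For Poisson processes with intensities $\mu,\mu'$, we have $H^2\le\int(\sqrt\mu-\sqrt{\mu'})^2$.
- $H(f,f_u)\le|u|\,\|(\sqrt f)'\|_2$ when $\sqrt f$ is smooth.
- $H(F,F_{ju})\le jH(F,F_u)$ for positive integers $j$, by the triangle inequality.

**Lemma 1.** *If $\mathbb E|\epsilon|\le\sigma$, then $H(F,F_u)\ge\frac1{18}\min(1,|u|/\sigma)$.*

*Proof.* Take $u>0$ and $j=\lceil8\sigma/u\rceil$. By Markov's inequality, $(-\infty,4\sigma)$ has probability at least $3/4$ under $F$ and at most $1/4$ under $F_{ju}$. Hence $H(F,F_u)\ge1/(2j)$. ∎

## A Regret Lower Bound for Moment-Based Exploration

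*Proof of Theorem 1.* Let $\Delta=8M/T\le1/2$ and $\eta=\Delta^{p/(p-1)}$. Consider the means $(\Delta,0,\dots,0)$, and let $N_a$ be the number of pulls of $a$.

For $a\ne1$, form an alternative instance by adding $2\Delta/\eta$ to each reward of $a$, independently with probability $\eta$. The added variable has mean $2\Delta$ and $L_p$ norm $2$. The new noise therefore has $L_p$ norm at most $\sigma+3$.

By the regret guarantee, the event $\{N_1>T/2\}$ has probability at least $3/4$ in the original instance and at most $1/4$ in the alternative. Under the natural coupling, the two runs differ with probability at most $\eta\,\mathbb EN_a$, where the expectation refers to the original instance. Thus $\mathbb EN_a\ge1/(2\eta)$. Summing over $a\ne1$ gives $\mathcal R_T\ge(K-1)\Delta/(2\eta)$. ∎

## B Coverage and Width of the Confidence Set

The logistic density satisfies $\kappa\le1/4$, $|\kappa'|\le\kappa$, $|\kappa''|\le\kappa$ and $\mathbb EG^2\le4$. The logarithm of any mixture of translates of $\kappa_w$ is therefore $1/w$-Lipschitz. Since $\hat\phi=\tanh(\frac12\ln(\hat g_v/\hat g))$, it follows that $|\hat\phi|\le\theta$ and that $\hat\phi$ is $1/w$-Lipschitz.

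The test is invariant under a common translation of the data, so we take $r_b=0$. Fix $w$ and $v$, and put

$$\Sigma=g_v+g,\qquad \delta=g_v-g,\qquad \phi=\delta/\Sigma,\qquad \Gamma=\int\phi^2\Sigma\ \ge\ H^2(g,g_v).$$

**Lemma 2.** *For one training batch, $\mathbb E\int(\hat\phi-\phi)^2\Sigma\le8\theta^2U_w(m)$.*

*Proof.* Let $\hat\Sigma,\hat\delta$ be the empirical versions of $\Sigma,\delta$. At each point, $\hat\Sigma$ is an average of $m$ independent terms in $[0,1/w]$ with mean $\Sigma$. The corresponding terms of $\hat\delta$ are at most $\theta$ times as large in absolute value. Hence

$$\operatorname{Var}\hat\Sigma\le\frac{\Sigma}{mw},\qquad \operatorname{Var}\hat\delta\le\frac{\theta^2\Sigma}{mw}.$$

The identity $(\hat\phi-\phi)\Sigma=(\hat\delta-\delta)-\hat\phi(\hat\Sigma-\Sigma)$ gives $\mathbb E(\hat\phi-\phi)^2\Sigma\le4\theta^2/(mw)$. Also $(\hat\phi-\phi)^2\Sigma\le4\theta^2\Sigma$. Integrating the smaller of the two bounds proves the lemma. ∎

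*Proof of Theorem 2.* **Coverage.** The condition $L\le T$ forces $T\ge30$. There are at most $L|\mathcal W||\mathcal V|\le5T^5$ tests. Given the training data, the $W_i(d)$ of each test are independent and symmetric. Conditionally on their absolute values, Hoeffding's inequality bounds the probability of (1) at $u=d$ by $e^{-L}$.

**Width.** Fix $v\in\mathcal V$ with $|v|>\rho$, and choose $w$ satisfying (2). Take $C_1\ge96$. By Lemma 2 and Markov's inequality, each batch satisfies $\int(\hat\phi-\phi)^2\Sigma\le\Gamma/4$ with probability at least $2/3$. Some batch does so except with probability $e^{-L}$.

Condition on the training data and use such a batch. At $u=d-v$, the Cauchy–Schwarz inequality gives

$$\mathbb EW_i=\int\hat\phi\phi\,\Sigma\ge\frac\Gamma2,\qquad \mathbb EW_i^2\le2\int\hat\phi^2\Sigma\le\frac92\Gamma.$$

Moreover $|W_i|\le2$ and $n\Gamma\ge C_1L$. For large $C_1$, Bernstein's inequality shows that

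$$\sum_iW_i\ge n\Gamma/4\quad\text{and}\quad\sum_iW_i^2\le9n\Gamma$$

except with probability $2e^{-L}$.

Moving $u$ by at most $T^{-3}$ changes each $W_i$ by at most $T^{-2}$. It thus changes the two sums by at most $1$ and $4$. For large $C_1$ we have $n\Gamma/4-1>\sqrt{2L(9n\Gamma+4)}$, so every $u$ within $T^{-3}$ of $d-v$ is rejected.

Every $u\in[-1,1]$ with $|d-u|>2\rho$ is covered by some such $v$. The total failure probability is at most $(5T^5+3|\mathcal V|)e^{-L}\le T^{-2}$. ∎

## C Regret Analysis Scheme for General Noise

### C.1 Regret Upper Bounds

*Proof of Theorem 3.* At most $T$ confidence sets are computed, each from data collected in the current phase. All of them satisfy Theorem 2 except with probability $1/T$, and the exceptional event contributes at most $1$ to the regret.

Outside that event, an optimal action is never eliminated, and every survivor of phase $k$ has gap at most $4\rho(k,Kk)$. Phase $k$ lasts between $KLk$ and $3KLk$ rounds. The first phase therefore costs at most $6KL$. Phase $2k$ begins only if $KLk\le T$, and it costs at most $24KLk\,\rho(k,Kk)$. ∎

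### C.2 Regret Lower Bounds

In this subsection, $m=100T$ and $n=100T/K$. Given a prior on $\mathcal F$, draw $f$ from it. Then draw independent Poisson processes $Y$ and $X$ with intensities $mf$ and $nf_u$. Let $P_u$ be the marginal law of $(Y,X)$.

**Lemma 3.** *If $0<h\le1$ and $H(P_0,P_h)\le1/10$, then every policy has regret at least $hT/18$ on some instance with noise in $\mathcal F$.*

*Proof.* Draw $f$ from the prior and let all means be zero. Some action $a$ has $\mathbb EN_a\le T/K$. The event $E=\{N_a\le3T/(2K)\}$ then has probability at least $1/3$. We compare this with the instance in which $r_a=h$ and the other means are zero.

In both instances, $E$ is determined by the policy's randomness, the first $\lfloor3T/(2K)\rfloor$ rewards of $a$, and one stream of $T$ rewards serving all other actions. We can supply these by randomly ordering the points of $X$ and $Y$. By Chebyshev's inequality there are enough points with probability at least $1-4/n-4/m\ge0.9$. The numbers of points are independent of $f$ and of the sampled values.

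The two probabilities of $E$ therefore differ by at most $H(P_0,P_h)/0.9\le1/9$. When $r_a=h$, the event $E$ has probability at least $2/9$ and entails regret at least $hT/4$. ∎

*Proof of Theorem 4(a).* For the point mass at $f$, we have $H^2(P_0,P_h)\le Bnh^\beta$. Lemma 3 with $h=(100Bn)^{-1/\beta}$ gives regret $cK^{1/\beta}T^{1-1/\beta}$.

For the term $K$, let all means be zero. The numbers of rounds preceding the first pulls of the $K$ actions sum to at least $K(K-1)/2$. Some action thus waits at least $(K-1)/2$ rounds in expectation. Raising its mean to $1$ does not change the law of this wait, and each round of waiting then costs $1$. ∎

For part (b) we use random signs, a standard device in nonparametric testing [14]. The next lemma bounds the information carried by one sparsely sampled oscillation. Its key feature is that the bound contains the *product* of the two sample sizes.

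Fix a smooth nonzero $\psi$ supported in $[1/4,3/8]$, with $|\psi|\le1/2$ and $\int\psi=\int x\psi=0$.

**Lemma 4.** *Let $0<\alpha'\le\alpha\le1$. For $\varphi:[0,1]\to[-\frac12,\frac12]$ with $\int\varphi=0$, draw a uniform sign $\xi$ and then independent Poisson processes on $[0,1]$ with intensities $\alpha(1+\xi\psi)$ and $\alpha'(1+\xi\varphi)$. Let $Q_\varphi$ be their marginal law. If $\|\varphi_1\|_2=\|\varphi_2\|_2$ or $\varphi_2=0$, then*

$$H^2(Q_{\varphi_1},Q_{\varphi_2})\le C\alpha\alpha'\|\varphi_1-\varphi_2\|_2^2.$$

*Proof.* Take expectations under homogeneous processes with rates $\alpha,\alpha'$. Let $N$ be the total number of points and $\lambda=2/\sqrt3$. By the AM–GM inequality, the density of $Q_{\varphi_i}$ satisfies

$$\Lambda_i=\frac12\sum_{\xi=\pm1}\prod_y(1+\xi\psi(y))\prod_x(1+\xi\varphi_i(x))\ \ge\ \lambda^{-N}.$$

Hence $H^2\le\mathbb E[\lambda^N(\Lambda_1-\Lambda_2)^2]$. The Poisson formula $\mathbb E\prod_y\zeta(y)=\exp(\alpha\int(\zeta-1))$ gives

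$$\mathbb E[\lambda^N\Lambda_i\Lambda_j]=e^{(\lambda-1)(\alpha+\alpha')}c_{ij},\qquad c_{ij}=\cosh\big(\lambda\alpha\|\psi\|_2^2+\lambda\alpha'\langle\varphi_i,\varphi_j\rangle\big).$$

All arguments of $\cosh$ lie in $[-\alpha,\alpha]$, where it is $2\alpha$-Lipschitz. The quantity $c_{11}+c_{22}-2c_{12}$ equals $2(c_{11}-c_{12})$ when the norms agree, and it equals $c_{11}-c_{22}$ when $\varphi_2=0$. In both cases it is at most $2\lambda\alpha\alpha'\|\varphi_1-\varphi_2\|_2^2$. ∎

**The construction.** Assume $p/(2p+1)<\beta<2$. We can then fix $\eta$ with

$$\max(0,1-2\beta)<\eta<\beta/p.$$

Let $w=2^{-J}$ be the largest power of two not exceeding $m^{-1/\tau}$. For $j\ge0$, set

$$v_j=2^{-j},\qquad \pi_j=(1-2^{-\beta})v_j^\beta,\qquad M_j=\begin{cases}1,&j<J,\\ \lceil w^{-\beta/p}(w/v_j)^\eta\rceil,&j\ge J.\end{cases}$$

Put $z_0=0$ and $z_{j+1}=z_j+7M_j$, and call $[z_j,z_{j+1}]$ *block* $j$.

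Fix a density $\chi$ supported in $[1,6]$, with $\sqrt\chi$ smooth and with a constant value $\chi_0>0$ on $[2,5]$. The background density of block $j$ is $\bar q_j(x)=\chi((x-z_j)/M_j)/M_j$.

Divide $[z_j+3M_j,z_j+4M_j]$ into $M_j/v_j$ *cells* of length $v_j$, with left endpoints $z_{ji}$. For signs $\xi_{ji}$, define

$$q_j(x)=\bar q_j(x)\Big(1+\sum_i\xi_{ji}\,\psi\Big(\frac{x-z_{ji}}{v_j}\Big)\Big),\qquad f=\sum_{j\ge0}\pi_jq_j.$$

After a shift by $u\in[0,1]$, each $q_j$ stays in its block, and its background is still constant on all cells.

**Lemma 5.** *The mean of $f$ does not depend on the signs. After centering, $f\in\mathcal F$ whenever $B\ge B_0(p,\beta)$.*

*Proof.* Constants in this proof depend only on $p$ and $\beta$. We have $z_{j+1}=7(j+1)$ for $j<J$. For $j\ge J$, since $\eta>0$,

$$z_{j+1}\le7(j+1)+Cw^{-\beta/p}(w/v_j)^\eta.$$

As $p\eta<\beta$, it follows that

$$\int|x|^pf\le\sum_j\pi_jz_{j+1}^p\le C\sum_j2^{-j\beta}(j+1)^p+C\sum_{j\ge J}(v_j/w)^{\beta-p\eta}\le C.$$

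The mean is free of the signs because $\int\psi=\int x\psi=0$. Centering increases the $p$-th moment by at most a factor $2^p$.

For $0<u\le1$, the blocks give $H^2(f,f_u)=\sum_j\pi_jH^2(q_j,q_j(\cdot-u))$. Since $\|(\sqrt{q_j})'\|_2^2\le C/v_j^2$,

$$H^2(f,f_u)\le C\sum_jv_j^\beta\min(1,u^2/v_j^2)\le Cu^\beta.$$

For $u>1$, use $H^2\le2$.

For the lower bound with $u\le1/4$, choose $j$ with $v_j/8<u\le v_j/4$. On the support of each bump of $q_j$, the shifted density equals $\chi_0/M_j$. Therefore

$$H^2(f,f_u)\ge\pi_j\chi_0\min_\pm\int(\sqrt{1\pm\psi}-1)^2\ge cu^\beta.$$

For $u>1/4$, apply Lemma 1. ∎

*Proof of Theorem 4(b).* If $\beta\le p/(2p+1)$ or $\beta=2$, then $\sqrt K\,T^\gamma\le\mathcal M_0$, so part (a) suffices provided that $\mathcal F$ is nonempty. For $\beta<2$, the proof of Lemma 5 with all $M_j=1$ supplies a member. For $\beta=2$, the centered version of $\chi$ is a member by Lemma 1.

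In the remaining range, use the construction with independent uniform signs. Centering is a fixed translation, so we may ignore it. Let $h\le1$. The blocks are independent under both $P_0$ and $P_h$, so $H^2(P_0,P_h)\le\sum_jH_j^2$, where $H_j$ is the distance between their restrictions to block $j$.

**Coarse blocks, $j<J$.** Conditioning on the signs gives $H_j^2\le Cn\pi_jh^2/v_j^2$. These terms sum to at most $Cnh^2w^{\beta-2}$.

**Fine blocks, $j\ge J$.** The expected numbers of $Y$-points and $X$-points in a cell are

$$\alpha_j=\frac{m\pi_j\chi_0v_j}{M_j}\le mw^\tau\le1,\qquad \alpha_j'=\frac nm\alpha_j\le\alpha_j.$$

We claim that

$$H_j^2\le Cn\pi_jh^2+C\,\frac{M_j}{v_j}\,\alpha_j\alpha_j'\,\frac{h^2}{v_j^2}.\tag{3}$$

If $h\le v_j/2$, each bump stays in its cell after the shift. The cells and the rest of the block are then independent under both laws. Outside the cells only the background moves, which gives the first term. Lemma 4 with $\varphi_1=\psi$ and $\varphi_2=\psi(\cdot-h/v_j)$ gives the second.

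If $h>v_j/2$, let $\tilde P_u$ be the law on block $j$ obtained by deleting the bumps from the intensity of $X$ only. Translating $X$ back by $u$ shows that the distance between $P_u$ and $\tilde P_u$ on this block is the same for $u=0$ and $u=h$. By Lemma 4 with $\varphi_2=0$, its square is at most $C(M_j/v_j)\alpha_j\alpha_j'$. Also $H^2(\tilde P_0,\tilde P_h)\le Cn\pi_jh^2$. The triangle inequality and $1\le4h^2/v_j^2$ give (3).

Using $mw^\tau\le1$, the second term of (3) is at most

$$C\,mnh^2\,\frac{v_j^{2\beta-1}}{M_j}\le C\,nh^2w^{\beta-2}\Big(\frac{v_j}w\Big)^{2\beta-1+\eta}.$$

The last exponent is positive, so these terms form a convergent geometric series.

**Conclusion.** Altogether, $H^2(P_0,P_h)\le Cnh^2w^{\beta-2}$. Lemma 3 applies with $h=cn^{-1/2}w^{1-\beta/2}$ and gives regret at least $c\sqrt K\,T^\gamma$. Combining this with part (a) completes the proof. ∎

## D Regret Bounds of Specific Noises

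**Lemma 6.** *Let $f\in\mathcal F$, $A=(8B)^{2/\beta}$ and $0<w\le1/A$. For $|v|\le2$ and all $m\ge1$,*

$$H^2(g,g_v)\ge c\,\theta^2\max(w,|v|)^\beta,\qquad U_w(m)\le Cw^\beta(mw^\tau)^{-p/(p+1)}.$$

*Proof.* By convexity,

$$H^2(f,g)\le\mathbb EH^2(f,f_{wG})\le4Bw^\beta.\tag{4}$$

For any $|v|\ge Aw$, this gives

$$H(g,g_v)\ge H(f,f_v)-2H(f,g)\ge\tfrac12B^{-1/2}\min(|v|,1)^{\beta/2}.$$

For $0<|v|<Aw$, apply this bound to $jv$ with $j=\lceil Aw/|v|\rceil\le2Aw/|v|$, and divide by $j$. This proves the first inequality.

For the second, Markov's inequality gives $U_w(m)\le2R/(mw)+CR^{-p}$ for every $R>0$. Take $R=(mw)^{1/(p+1)}$ and note that $(\tau-1)p/(p+1)=\beta$. ∎

*Proof of Corollary 1.* (a) Let $\sigma=\max(1,\mathbb E|\epsilon|)$. We may assume $\sigma\le T$ and $KL\le T$, since otherwise $\mathcal R_T\le T$ suffices. Choose $w\in\mathcal W\cap(\sigma/2,\sigma]$.

The perturbed noise has first absolute moment at most $3\sigma$. Lemma 1 gives $H(g,g_v)\ge\theta/108$, and truncation at $R=\sigma\sqrt m$ gives $U_w(m)\le7/\sqrt m$. Hence $\rho(k,Kk)\le C\sigma/\sqrt k$ once $k$ exceeds an absolute constant. For smaller $k$ the same bound follows from $\rho\le2$. Theorem 3 now gives (a), and hence also (b) and (c) when $\beta=2$.

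(b) Let $\beta<2$. We claim that, for $k\le\min(m,T)$,

$$\rho(k,m)\le C\big(k^{-1/\beta}+k^{-1/2}m^{\gamma-1/2}+1/T\big).\tag{5}$$

Let $w$ be the smallest power of two that is at least $C_2\max(m^{-1/\tau},1/T)$, for a large constant $C_2$. If $w>1/A$, then $k$ is bounded and (5) is trivial.

Otherwise, Lemma 6 shows that $H^2(g,g_v)\ge C_1\theta^2U_w(m)$ for all $|v|\le2$. Since

$$\theta^2\max(w,|v|)^\beta=\min(v^2w^{\beta-2},|v|^\beta),$$

condition (2) holds whenever $|v|\ge C(k^{-1/\beta}+k^{-1/2}w^{1-\beta/2})$. Finally, $k^{-1/2}T^{-(1-\beta/2)}$ is a weighted geometric mean of $k^{-1/\beta}$ and $1/T$. This proves (5).

Each term of the sum in Theorem 3 therefore satisfies

$$Kk\,\rho(k,Kk)\le C\big(Kk^{1-1/\beta}+\sqrt K(Kk)^\gamma+1\big)\le C(\mathcal M_0+\sqrt K\,T^\gamma).$$

There are at most $\log_2T$ terms.

(c) Keep the pulling schedule of PSE, but replace the training batches and $Y$ by simulated rewards of a virtual action with mean zero. Simulation costs no regret, so $m$ can be taken large enough that the middle term of (5) is at most $1/T$. The same summation applies. ∎

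*Proof of Theorem 5.* The lower bound is Theorem 4. For the upper bound we use the finite-variance case of the main theorem of [3]:

> If all rewards have second moment at most a known $s^2$, robust MOSS with at most $K$ actions and horizon $t\ge K$ has regret at most $Cs\sqrt{Kt}$, where $C$ is absolute.

Asymptotic notation below refers to $T\to\infty$ with $K$ fixed.

**Step 1: localization.** Run PSE through phase $k$, where $k$ is the largest power of two not exceeding $T/(\ln T)^{2/\gamma}$. Since $\gamma>\max(0,1-1/\beta)$, the bound (5) and the proof of Theorem 3 show that this costs $O(KLk^\gamma)=o(T^\gamma)$.

Except with probability $1/T$, an optimal action survives and all survivors have gap at most $h=Ck^{\gamma-1}$. We work on this event. Since $p\le2$ and $\beta<2$, we have $\tau>2\beta$. Equivalently, $1-\gamma>(1+\beta/2)/\tau$, and hence

$$h=o\big(T^{-(1+\beta/2)/\tau}\big).\tag{6}$$

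**Step 2: the remaining policy.** Use epochs $t=k,2k,4k,\dots$. In epoch $t$:

1. Pull a surviving reference action $b$ for $t$ rounds. Form $\hat g$ from these rewards with $w=C_3t^{-1/\tau}$, where $C_3$ is a large constant, and put $\hat\phi=-w\hat g'/\hat g$.
2. Run robust MOSS on the survivors for $t$ rounds. Feed it $\hat\phi(X+wG)$ in place of each reward $X$, with a fresh perturbation $G$ each time.
3. Take as the next reference the action played in a uniformly random one of these last $t$ rounds.

The first reference is arbitrary and costs at most $kh=o(T^\gamma)$. Each later reference costs, in expectation, twice the regret of the preceding MOSS run. Every epoch that starts has $t\le T$, and $\gamma>0$. It thus suffices to bound the regret of each MOSS run by $C\sqrt K\,t^\gamma$.

**Step 3: the information in the score.** Take $r_b=0$, and put $\phi=-wg'/g$ and $I=\int\phi^2g$. Both $|\phi|$ and $|\hat\phi|$ are at most $1$. Lemma 6 gives $I\ge4H^2(g,g_w)\ge cw^\beta$.

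Conversely, $\int\kappa'=0$ and $|\kappa'|\le\kappa$ imply $|wg'(x)|\le\mathbb E|f(x-wG)-g(x)|$. By Cauchy–Schwarz and (4),

$$I\le4\,\mathbb EH^2(f_{wG},g)\le64Bw^\beta.$$

By Lemma 6, we can fix $C_3$ so that $U:=U_w(t)\le I/32$.

**Step 4: accuracy of the estimated score.** Let $\Omega=\{g\ge1/(tw)\}$. For each training point $Z_j$, let $V_j\in L_2(\Omega)^2$ be the centered version of

$$\big(\kappa_w(\cdot-Z_j),\ w\kappa_w'(\cdot-Z_j)\big)/\sqrt g,$$

and let $\bar V$ be the average of the $V_j$. Use $(\hat\phi-\phi)g=\hat\phi(g-\hat g)-w(\hat g'-g')$ on $\Omega$, and $|\hat\phi-\phi|\le2$ elsewhere. This gives

$$\int(\hat\phi-\phi)^2g\le4U+2\|\bar V\|^2.$$

From $\kappa_w\le1/(4w)$ and $|\Omega|\le twU$, we get $\mathbb E\|V_1\|^2\le tU/2$ and $\|V_1\|^2\le2t$. For a unit vector $e=(e_1,e_2)$, Jensen's inequality gives

$$\mathbb E\langle e,V_1\rangle^2\le\mathbb E\int_\Omega(|e_1|+|e_2|)^2\,\frac{\kappa_w(x-Z_1)}{g(x)}\,dx\le2.$$

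Thus $\mathbb E\langle V_1,V_2\rangle^2\le tU$. Expanding the square,

$$\mathbb E\|\bar V\|^2\le\frac U2,\qquad \operatorname{Var}\|\bar V\|^2\le\frac{\mathbb E\|V_1\|^4}{t^3}+\frac{2\,\mathbb E\langle V_1,V_2\rangle^2}{t^2}\le\frac{3U}t.$$

By Chebyshev's inequality, $\int(\hat\phi-\phi)^2g\le I/4$ except with probability $C/(tI)\le Ct^{-1/2}$. The exceptional event contributes at most $C\sqrt t\,h=o(1)$ to the regret of the run.

**Step 5: regret of a run.** Condition on an accurate $\hat\phi$. An action with mean $u$ has transformed mean $\mu(u)=\int\hat\phi g_u$, and

$$\mu'(0)=\frac1w\int\hat\phi\phi g\ge\frac I{2w}.$$

For $|u|\le w$ we have $g_u\le3g$ and $|g_u''|\le g_u/w^2$. Therefore

$$|\mu''(u)|\le5\sqrt I/w^2,\qquad \int\hat\phi^2g_u\le Cw^\beta.$$

By (6), $h\le w\sqrt I/20$ for large $T$, so $\mu'\ge I/(4w)$ throughout $[-h,h]$. The transformation thus preserves the order of the survivors, and each true gap is at most $4w/I$ times the transformed gap. Robust MOSS with $s^2=Cw^\beta$ then has true regret at most

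$$\frac{4w}I\cdot C\sqrt{Kt\,w^\beta}\le C\sqrt{Kt}\,w^{1-\beta/2}\le C\sqrt K\,t^\gamma.$$

Summing over the epochs completes the proof. ∎
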